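# A Short Proof of Polynomial Sample Complexity for $L_\infty$-recovery of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Ma showed that a function on the sphere can be learned with small $L_\infty$-error from polynomially many noisy samples if its spherical harmonics components decay and are not spiky. They applied this result to isotropic Gaussian random fields. We give a short, self-contained proof of both theorems, for the same algorithm and under weaker hypotheses. An argument of Barvinok lets one Gaussian moment control all components of the field. One monotone sequence controls both the truncation error and the size of the model, and Hoeffding's inequality handles the regression. The proof needs no covering numbers, gradient estimates, chi-square bounds or Rademacher complexity.

## 1 Introduction

A predictor with small mean-squared error can still be badly wrong at some inputs. In high dimension this is hard to prevent, because a smooth function can have a spike that every sample misses. Dong and Ma [DM23] showed that random functions on the unit sphere $\mathbb S^{d-1}$ avoid this obstacle.

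Their main theorem [DM23, Theorem 4.1] concerns a ground-truth $f$ whose spherical harmonics components decay and have small $L_\infty/L_2$ ratios. It states that least squares over low-degree polynomials returns $g$ with $\|f-g\|_\infty\le\epsilon$ from polynomially many samples. Their Theorem 4.2 gives the same conclusion for Gaussian random fields.

This paper reproves both theorems. We keep their algorithm and their division of the error into a truncation part and an estimation part. We replace each of the three technical steps.

| Step | Proof in [DM23] | Proof here |
|---|---|---|
| Sup norm of the random components | Reproducing formula, gradient estimate, covering of the sphere, upper and lower chi-square tails (Lemmas 4.3, 4.4, D.1, E.4, E.5; Proposition E.1) | Cauchy–Schwarz for a power of the component, then Markov's inequality |
| Truncation error and model size | A two-case ratio estimate and two separate analyses of the threshold (Lemmas A.2, A.4; Proposition E.7) | One monotone sequence |
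| Empirical risk minimization | Rademacher complexity and a generalization theorem for Lipschitz losses (Lemmas A.1, A.3) | Hoeffding's inequality for finitely many averages |

The first step is the main technical contribution of [DM23]. The worst-case inequality $\|h\|_\infty^2\le D\|h\|_2^2$ on a $D$-dimensional rotation-invariant space looks useless for it, since $D$ is huge. However, when we apply the inequality to $h^m$, the loss in $\|h\|_\infty$ is only the $2m$-th root of a dimension. For $h$ of degree $l$ and any $m\ge d$, this root is at most $2\sqrt l$. The threshold in the algorithm already has room for a factor $\sqrt l$. So one exponent $m$ serves all degrees, and we never need to bound an $L_\infty/L_2$ ratio.

Section 2 discusses earlier work and the sources of our tools. Section 3 collects the background on spherical harmonics. Section 4 states and proves the theorems. Appendix A extends the result for Gaussian random fields to small dimensions that the proof in [DM23] does not cover.

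**Additional notations.** Norms and inner products of functions refer to the uniform probability measure on $\mathbb S^{d-1}$. Given $f$, the data are $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x$ is uniform, $y=f(x)+\xi$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. We write $\hat{\mathbb E}$ for the average over the data and $\hat{\mathcal L}(h)=\hat{\mathbb E}[(h(x)-y)^2]$. Throughout, $\epsilon>0$ and $\delta\in(0,1)$. As in [DM23], the decay parameter $\alpha$ is a constant.

## 2 Related Works

**$L_\infty$-recovery.** The closest work is [DM23], which is the source of the problem, the algorithm and the two theorems. We know of no other proof of these theorems. Chen, Long and Wu [CLW23] prove $L_\infty$ bounds for kernel ridge regression on the unit ball of a reproducing kernel Hilbert space. Both the estimator and the function class there are different.

**Maxima of random polynomials.** The comparison of the $L_\infty$- and $L_{2m}$-norms in Section 4.3 is due to Barvinok [Bar02]. Barvinok and Blekherman [BB05] averaged it to show that a typical form of degree $l$ has $L_\infty/L_2$ ratio $O(\sqrt{d\ln(l+1)})$. Blekherman [Ble06] used it with $m$ equal to the dimension. We borrow this method and include its proof.

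For random spherical harmonics, Burq and Lebeau [BL14] treat fixed dimension, and [DM23] obtain the ratio $O(d\sqrt{\ln(l+1)})$. Ghosh [Gho26, Lemma A.2] obtains $O(\sqrt{d\ln(l+1)})$ by a union bound over a finite set of points.

**Least squares from random samples.** Analyzing least squares through the empirical Gram matrix and the sum of squares of an orthonormal basis is standard. See Cohen, Davenport and Leviatan [CDL13] and, on the sphere, Zandieh, Han and Avron [ZHA23]. Those works aim at nearly optimal sample sizes. A polynomial bound only requires concentration of the individual matrix entries.

## 3 Preliminaries on Spherical Harmonics

Let $d\ge3$. We use two textbook facts [AH12, Chapter 2].

First, $L_2(\mathbb S^{d-1})$ is the orthogonal sum of the rotation-invariant spaces $\mathbb Y_l$ of degree-$l$ spherical harmonics, whose dimensions are
$$N_l=\frac{2l+d-2}{l+d-2}\binom{l+d-2}{l}.\tag{1}$$
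The space $\mathbb Y_{\le k}=\bigoplus_{l\le k}\mathbb Y_l$ consists of the polynomials of degree at most $k$, restricted to the sphere. Counting monomials shows that its dimension $D_k$ is at most $\binom{k+d}{d}$.

We write $f_l$ for the projection of $f$ onto $\mathbb Y_l$. In both theorems the series $\sum_l f_l$ turns out to converge uniformly, and we identify $f$ with this continuous representative.

Second, let $\kappa:[-1,1]\to\mathbb R$ be bounded and measurable. The Funk–Hecke formula says that the operator $Th(x)=\mathbb E_z[\kappa(x^\top z)h(z)]$ acts on $\mathbb Y_l$ as multiplication by
$$\lambda_l=N_l^{-1/2}\langle\kappa,\bar P_l\rangle_{\mu_d}.\tag{2}$$
Here $\mu_d$ is the law of one coordinate of a uniform point of the sphere, and $\bar P_l$ are its orthonormal (Legendre) polynomials, with $\bar P_l(1)>0$.

The following classical lemma is used both for the random field and for the regression.

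**Lemma 3.1.** *Let $V$ be $\mathbb Y_l$ or $\mathbb Y_{\le k}$, with orthonormal basis $\phi_1,\dots,\phi_D$. Then $\sum_a\phi_a(x)^2=D$ for every $x$, and $\|h\|_\infty^2\le D\|h\|_2^2$ for every $h\in V$.*

*Proof.* By Cauchy–Schwarz, $\sum_a\phi_a(x)^2=\max\{h(x)^2:h\in V,\ \|h\|_2=1\}$. The right side does not depend on $x$, because $V$ is rotation-invariant. The left side has mean $D$. ∎

Finally, call $Z$ *$v$-subgaussian* if $\mathbb Ee^{tZ}\le e^{vt^2/2}$ for all real $t$. If $|Z|\le B$, then $Z-\mathbb EZ$ is $B^2$-subgaussian. An average of $n$ independent $v$-subgaussian variables exceeds $\tau$ in absolute value with probability at most $2e^{-n\tau^2/(2v)}$ [Hoe63].

## 4 Main Results

Fix $\alpha,c_1,c_2>0$ and put
$$w_l=l^{3/2}N_l^{-\alpha/2}\qquad(l\ge1).$$
In this notation, the algorithm of Dong and Ma is as follows.

> **Algorithm 1** ([DM23]).
> 1. Let $k$ be the least integer $k\ge0$ with $2c_1c_2\,w_{k+1}\le\epsilon/2$.
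> 2. Let $\mathcal F_k=\{h\in\mathbb Y_{\le k}:\|h_l\|_2\le c_1\text{ for all }l\le k\}$.
> 3. Return a minimizer $g$ of $\hat{\mathcal L}$ over $\mathcal F_k$.

We place one condition on the ground-truth.

**Condition A.** For all $l\ge0$, $\|f_l\|_2\le c_1$. For all $l\ge1$,
$$\|f_l\|_\infty\le c_1c_2\sqrt l\,N_l^{-\alpha/2}=c_1c_2\,w_l/l.$$

Conditions 1 and 2 of [DM23] are $\|f_l\|_2\le c_1N_l^{-\alpha/2}$ and $\|f_l\|_\infty\le c_2\sqrt{\ln(l+1)}\,\|f_l\|_2$. They imply Condition A because $\ln(l+1)\le l$.

To state the sample size, set
$$d_\alpha=2^{\lceil5/\alpha\rceil+1},\qquad R=\max\Big\{1,\frac{4c_1c_2}{\epsilon}\Big\},\qquad n_0(D,\epsilon,\delta)=128D^4(1+\epsilon^{-2})\ln\frac{4D^2}{\delta}.$$

**Theorem 4.1.** *Suppose that $d\ge d_\alpha$ and $f$ satisfies Condition A. If $n\ge n_0(2R^{1+5/\alpha},\epsilon,\delta)$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies $\|f-g\|_\infty\le\epsilon$.*

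This contains [DM23, Theorem 4.1]. That theorem assumes $\alpha\le1$ and $d\ge10\alpha^{-1}2^{5/\alpha}+2$, whereas $d_\alpha<4\cdot2^{5/\alpha}$. For $\alpha\le1$ our sample size is
$$O\Big(\big[R^{25}(1+\epsilon^{-2})\ln(e/\delta)\big]^{1/\alpha}\Big)$$
with an absolute constant. This has the required form $O(\mathrm{poly}(c_1c_2,d,1/\epsilon,\ln1/\delta)^{1/\alpha})$, and $d$ does not appear in it. We prove Theorem 4.1 in Section 4.2.

### 4.1 Application to Gaussian Random Fields

Let $f$ be a measurable, centered Gaussian random field with covariance $\kappa(x^\top x')$. The hypothesis of [DM23, Theorem 4.2] is that, for some $c,\alpha>0$,
$$\langle\kappa,\bar P_l\rangle_{\mu_d}\le c^2N_l^{-1/2-\alpha}\qquad\text{for all }l\ge0.\tag{3}$$
Put $m=d+2+\lceil\ln(1/\delta)\rceil$.

**Theorem 4.2.** *Assume (3) and $\alpha(d-2)>3$. Run Algorithm 1 with $c_1=4Ac\sqrt m$ and $c_2=1$, where $A=1$ if $d\ge d_\alpha$, and otherwise $A$ is a suitable constant depending only on $\alpha$. Then $O(\mathrm{poly}(c,d,1/\epsilon,\ln1/\delta)^{1/\alpha})$ samples suffice for $\|f-g\|_\infty\le\epsilon$ to hold with probability at least $1-\delta$ over $f$ and the data. For $d\ge d_\alpha$, it suffices that $n\ge n_0(2R^{1+5/\alpha},\epsilon,\delta/2)$.*

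The statement in [DM23] prints no restriction on $d$, but it is deduced from their Theorem 4.1 and so inherits one. The case $d\ge d_\alpha$ therefore covers the whole range proved there.

Our weaker restriction $\alpha(d-2)>3$ is exactly the condition for Algorithm 1 to be defined at every accuracy. Indeed, for fixed $d$ we have $N_l=\Theta(l^{d-2})$. If $\alpha(d-2)\le3$, then $\inf_lw_l>0$, and step 1 has no solution for small $\epsilon$.

Theorem 4.2 follows from the next lemma, which we prove in Section 4.3. Write $\bar l=\max\{l,1\}$.

**Lemma 4.3.** *Under (3), with probability at least $1-\delta/2$,*
$$\|f_l\|_\infty\le4c\sqrt{m\bar l}\;N_l^{-\alpha/2}\qquad\text{for all }l\ge0.$$

### 4.2 Proof of Theorem 4.1

The first lemma is all we need to know about the growth of $N_l$.

**Lemma 4.4.** *If $d\ge d_\alpha$, then $lw_l$ is nonincreasing for $l\ge1$. In particular, $lw_l\le w_1\le1$.*

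*Proof.* Let $s=\lceil5/\alpha\rceil$, so that $d-2\ge2(2^s-1)$. The first factor in (1) increases with $l$. Hence, for $l\ge1$,
$$\frac{N_{l+1}}{N_l}\ge1+\frac{d-2}{l+1}\ge1+\frac{2^s-1}{l}\ge\Big(1+\frac1l\Big)^s\ge\Big(\frac{l+1}{l}\Big)^{5/\alpha},$$
where the third inequality follows from the binomial theorem. So $lw_l=(l^{5/\alpha}/N_l)^{\alpha/2}$ is nonincreasing. ∎

The second lemma handles the regression. Constraints on $g$ play no role, as long as they admit the projection of $f$.

**Lemma 4.5.** *Let $p=\sum_{l\le k}f_l$ and $D=D_k$. Suppose that $\|f-p\|_\infty\le\epsilon/2$ and $n\ge n_0(D,\epsilon,\delta)$. Then with probability at least $1-\delta$, every $g\in\mathbb Y_{\le k}$ with $\hat{\mathcal L}(g)\le\hat{\mathcal L}(p)$ satisfies $\|f-g\|_\infty\le\epsilon$.*

*Proof.* Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $\mathbb Y_{\le k}$. By Lemma 3.1, $|\phi_a|\le\sqrt D$, so $\phi_a\phi_b-\mathbf 1_{a=b}$ is $D^2$-subgaussian.

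Let $\eta=y-p(x)=(f-p)(x)+\xi$. The function $(f-p)\phi_a$ has mean zero by orthogonality and is bounded by $\epsilon\sqrt D$. Integrating over $\xi$ first gives
$$\mathbb Ee^{t\eta\phi_a}\le e^{Dt^2/2}\,\mathbb Ee^{t(f-p)\phi_a}\le e^{D(1+\epsilon^2)t^2/2}.$$
By the choice of $n_0$, each of the $D^2+D$ inequalities
$$\big|\hat{\mathbb E}[\phi_a\phi_b]-\mathbf 1_{a=b}\big|\le\frac1{2D},\qquad\big|\hat{\mathbb E}[\eta\phi_a]\big|\le\frac{\epsilon}{8D}\tag{4}$$
therefore fails with probability at most $\delta/(2D^2)$. With probability at least $1-\delta$ they all hold, and we work on this event.

Write $h=g-p=\sum_a\theta_a\phi_a$ and $u=\sqrt D\,\|\theta\|_2$. Then $\|\theta\|_1\le u$ by Cauchy–Schwarz, and $\|h\|_\infty\le u$ by Lemma 3.1. The assumption $\hat{\mathcal L}(g)\le\hat{\mathcal L}(p)$ says that $\hat{\mathbb E}[h^2]\le2\hat{\mathbb E}[\eta h]$. By (4),
$$\frac{u^2}{2D}\le\|\theta\|_2^2-\frac{\|\theta\|_1^2}{2D}\le\hat{\mathbb E}[h^2]\le2\hat{\mathbb E}[\eta h]\le\frac{\epsilon u}{4D}.$$
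Thus $u\le\epsilon/2$, and $\|f-g\|_\infty\le\|f-p\|_\infty+u\le\epsilon$. ∎

*Proof of Theorem 4.1.* Lemma 4.4 gives $w_l\le1/l$, so the threshold $k$ exists. Let $p=\sum_{l\le k}f_l$. By Condition A, Lemma 4.4 and the bound $\sum_{l\ge j}l^{-2}\le2/j$,
$$\|f-p\|_\infty\le c_1c_2\sum_{l>k}\frac{lw_l}{l^2}\le c_1c_2\,(k+1)w_{k+1}\cdot\frac2{k+1}\le\frac\epsilon2.$$

If $k\ge1$, the minimality of $k$ gives $1/R<w_k\le1/k$. Hence $k<R$ and $N_k^\alpha=k^3/w_k^2<R^5$. Since $N_l$ increases with $l$, we get $D_k\le(k+1)N_k\le2R^{1+5/\alpha}$. This also holds for $k=0$, because $D_0=1$.

Finally, $p\in\mathcal F_k$ by Condition A, so $\hat{\mathcal L}(g)\le\hat{\mathcal L}(p)$. Lemma 4.5 completes the proof. ∎

### 4.3 Proofs of Lemma 4.3 and Theorem 4.2

We begin with Barvinok's argument. Let $l\ge1$, let $h\in\mathbb Y_{\le l}$, and let $m\ge d$ be an integer. Then $h^m\in\mathbb Y_{\le lm}$, and
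$$D_{lm}\le\prod_{i=1}^d\frac{lm+i}{i}\le l^d\binom{m+d}{d}\le l^d4^m.$$
Applying Lemma 3.1 to $h^m$ gives
$$\|h\|_\infty^{2m}\le l^d4^m\,\mathbb E_x[h(x)^{2m}].\tag{5}$$

*Proof of Lemma 4.3.* Fix $l$ and $x$. Let $(\phi_a)$ be an orthonormal basis of $\mathbb Y_l$, and put $z_x=\sum_a\phi_a(x)\phi_a$. Then $f_l(x)=\langle f,z_x\rangle$ is a centered Gaussian variable. By (2), Lemma 3.1 and (3), its variance is
$$\langle z_x,Tz_x\rangle=\lambda_lN_l\le\sigma_l^2,\qquad\text{where }\sigma_l=cN_l^{-\alpha/2}.$$
Consequently,
$$\mathbb E[f_l(x)^{2m}]\le(2m-1)!!\,\sigma_l^{2m}\le(m\sigma_l^2)^m,\tag{6}$$
where the last step is the AM–GM inequality for $1,3,\dots,2m-1$.

Now apply (5) to $f_l$ and exchange the two expectations. Markov's inequality gives
$$\Pr\Big(\|f_l\|_\infty>4\sigma_l\sqrt{m\bar l}\Big)\le\frac{\bar l^{\,d}\,4^m(m\sigma_l^2)^m}{(16\,m\bar l\sigma_l^2)^m}=4^{-m}\,\bar l^{\,d-m}\le4^{-m}\,\bar l^{\,-2}.$$
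The sum of these probabilities over $l\ge0$ is less than $3\cdot4^{-m}\le\delta/2$. ∎

*Proof of Theorem 4.2.* Let $d\ge d_\alpha$; the smaller dimensions are treated in Appendix A. On the event of Lemma 4.3 we have $\|f_0\|_\infty\le c_1$, and $\|f_l\|_\infty\le c_1w_l/l\le c_1$ for $l\ge1$. So Condition A holds with $c_2=1$. Condition on $f$ and apply Theorem 4.1 with failure probability $\delta/2$. The sample size is polynomial because $R=\max\{1,16c\sqrt m/\epsilon\}$. ∎

**Remark 4.6 (the ratio bound).** We did not need the $L_\infty/L_2$ bound of [DM23, Lemma 4.4], but (5) also gives it, with the better dependence on $d$ found in [BB05, Gho26]. Let $h$ be a standard Gaussian element of $\mathbb Y_l$ with $l\ge1$, and let $q=h/\|h\|_2$. Since $q$ is independent of $\|h\|_2$, Jensen's inequality gives, for every positive integer $r$,
$$\mathbb E[q(x)^{2r}]=\frac{\mathbb E[h(x)^{2r}]}{\mathbb E\|h\|_2^{2r}}\le\frac{(rN_l)^r}{N_l^r}=r^r.$$
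Take $r=d+\lceil d\ln l+\ln(1/\delta)\rceil$. Then (5) and Markov's inequality give $\Pr(\|q\|_\infty>4\sqrt r)\le l^d4^{-r}\le\delta$.

## 5 Conclusion

The recovery theorems of Dong and Ma follow from the identity $\sum_a\phi_a(x)^2=D$, one monotone sequence, and scalar tail bounds.

Gaussianity of the field enters only through (6), which concerns one degree and one point at a time. Theorem 4.2 therefore holds for every random function that satisfies (6), whatever the dependence between its components. For example, the coefficients of $f_l$ in any orthonormal basis may be independent random signs times $cN_l^{-(1+\alpha)/2}$, because the even moments of a sum with random signs are at most those of the corresponding Gaussian sum.

We leave two questions open.

1. We have not optimized the exponent of $R$. What is the best exponent for Algorithm 1?
2. Is there an equally short analysis of an algorithm that is not given $\alpha$?

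## Appendix A: Theorem 4.2 in Small Dimensions

Fix $\alpha$ and a dimension $d<d_\alpha$ with $\gamma=(\alpha(d-2)-3)/2>0$. By (1), $N_l=\Theta(l^{d-2})$, so $w_l=\Theta(l^{-\gamma})$, with constants depending on $\alpha$ and $d$. Thus the threshold $k$ exists, and $\sum_{l\ge j}w_l/l=O(w_j)$. If $k\ge1$, then $w_k>1/R$ by minimality. Hence $k=O(R^{1/\gamma})$ and $D_k=O(R^{(d-1)/\gamma})$.

There are only finitely many such $d$. So there is a constant $A\ge1$, depending only on $\alpha$, such that for all $j\ge1$ and all $c_1,c_2,\epsilon>0$,
$$w_j\le A,\qquad\sum_{l\ge j}\frac{w_l}{l}\le2Aw_j,\qquad D_k\le AR^A.$$

Take $c_1=4Ac\sqrt m$ and $c_2=1$, and let $p=\sum_{l\le k}f_l$. On the event of Lemma 4.3, the first inequality gives $\|f_l\|_2\le c_1$ for all $l$, so $p\in\mathcal F_k$. The second gives $\|f-p\|_\infty\le2c_1w_{k+1}\le\epsilon/2$. By the third inequality and Lemma 4.5, $n_0(AR^A,\epsilon,\delta/2)$ samples suffice, with total failure probability at most $\delta$. For fixed $\alpha$, this number is bounded by a polynomial in $c$, $1/\epsilon$ and $\ln(1/\delta)$. ∎
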